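# Optimal No-Free-Lunch Exponents for Tensor-Network Machine Learning Models at Large Bond Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wu, Ye, Deng and Yu derived no-free-lunch bounds for learning a unitary on random tensor-network inputs, using one particular training subspace for each size they consider. We ask what the best training set can achieve. The target is Haar random, the hypothesis is unitary, and the training inputs are pure states, without a reference system, that span a fraction $\tau\le1/2$ of the Hilbert space. We prove that in the thermodynamic limit no training set gives average fidelity above $\tau^{2-\gamma}$, with a companion bound for $\tau\ge1/2$. We then find the smallest valid $\gamma$ for fixed physical dimension $d$ and large bond dimension $D$. For unitary-embedded matrix product states it is $\log_d\frac{d(D+1)}{Dd+1}+e^{-\Theta(D)}$. The exponent of the earlier bound can therefore be beaten, but only by an exponentially small amount. For unitary-embedded projected entangled-pair states it is $(c_d+O(D^{-2}))D^{-4}$, where $c_d$ is the log-Sobolev constant of the uniform distribution on $d$ points. Training sets of product states attain both asymptotic values. The proofs rest on hypercontractive inequalities for random tensor networks that are uniform in the system size.

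---

Tensor networks (TNs) serve in machine learning both as models and as encodings of data [2]. No-free-lunch (NFL) theorems [3] describe how much data is needed when nothing is known about the target. Suppose that the target is a unitary and that the training states span a fraction $\tau$ of a large Hilbert space. For Haar-random test states the optimal average risk is $1-\tau^2+o(1)$ [4,5], and by symmetry it does not matter which subspace is used.

Wu, Ye, Deng and Yu [1] replaced the Haar ensemble by random matrix product states (MPSs) and projected entangled-pair states (PEPSs). They evaluated the risk when the unseen subspace is obtained by freezing $k$ adjacent qudits, and treated the result as independent of the training set. TN ensembles are not invariant under all unitaries, however, so some subspaces are better than others. A bound valid for all of them must control the overlap of a random TN state with an arbitrary, possibly highly entangled, subspace.

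Existing tools do not give this control for small subspaces. Comparison theorems between test ensembles [6,7] are linear in the risk, and yield no power law as $\tau\to0$. The anticoncentration results of Ref. [8] concern a single basis vector. The classical tool for small sets is hypercontractivity [9,10]. Its quantum versions for qubits [11], and the recent progress for qudits [12], concern product noise or product measurements. A random TN instead produces spatially correlated noise.

In this paper we prove hypercontractive inequalities for random MPSs and PEPSs. They give NFL theorems for every training set of every size, with explicit exponents for all $D,d\ge2$. We also construct training sets showing that our exponents at large $D$ are asymptotically optimal.

*Learning with a chosen training set.*— Place $n=L^\nu$ qudits on a ring ($\nu=1$) or a square torus ($\nu=2$), and put $N=d^n$ and $m=D^\nu$. As in Ref. [1], each site carries an independent Haar-random isometry $\mathbb C^m\to\mathbb C^m\otimes\mathbb C^d$. Contracting the bonds gives the test vector $|x\rangle$, with normalization $|\hat x\rangle$.

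The target $M$ is Haar random. A training set $\mathcal S=\{(|\psi_j\rangle,M|\psi_j\rangle)\}_{j=1}^t$ has linearly independent inputs in $\mathbb C^N$, chosen independently of $M$, and we write $\tau=t/N$. A learner is any rule, possibly randomized, that reads $\mathcal S$ exactly and returns a unitary $P_{\mathcal S}$. Its risk is

$$R_M(P_{\mathcal S})=1-\mathbb E_x|\langle\hat x|M^\dagger P_{\mathcal S}|\hat x\rangle|^2. \tag{1}$$

Training is *perfect* if $P_{\mathcal S}$ reproduces all labels up to one common phase.

We call $\gamma\in(0,1]$ an *NFL exponent* if, as $L\to\infty$, uniformly over sizes, training sets and learners,

$$\mathbb E_MR_M(P_{\mathcal S})\ \ge\ -o(1)+\begin{cases}1-\tau^{2-\gamma},&\tau\le1/2,\\[2pt] 2(1-\tau)-(1-\tau)^{2-\gamma},&\tau\ge1/2.\end{cases} \tag{2}$$

A smaller exponent gives a stronger theorem, and $\gamma=0$ would give the Haar value $1-\tau^2$. We show that a smallest NFL exponent exists, and denote it by $\gamma_{\rm MPS}$ or $\gamma_{\rm PEPS}$. Whenever Eq. (2) holds, its error term can be taken to be $O(1/L)$.

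*The 1D case.*— Put $A=\frac{D+1}{Dd+1}$ and $A'=\frac{D-1}{Dd-1}<A$. For $t_k=d^n-d^{n-k}$ and $n\to\infty$, the lower bound in Theorem 1 of Ref. [1] tends to

$$2d^{-k}-d^{-k}(A^k+A'^k). \tag{3}$$

At large $k$ this has the form (2) with exponent

$$\gamma_0=\log_d(dA)=\frac{1-1/d}{D\ln d}\,\bigl(1+O(D^{-1})\bigr).$$

**Theorem 1.** *For MPS test states and all $D,d\ge2$,*

$$\gamma_0+\frac{64^{-1/\gamma_0}}{2\ln d}\ \le\ \gamma_{\rm MPS}\ \le\ \frac{2}{D+2}. \tag{4}$$

*For each $d$ and all sufficiently large $D$, one also has $\gamma_{\rm MPS}\le\gamma_0+e^{-D/6}$.*

*Outline of proof.* The full proof is in Secs. SI and SII of the Supplemental Materials. Put $p=2/(2-\gamma)$. We show that compression by one random isometry does not increase the mean square of the normalized Schatten $p$-norm. Epstein's concavity theorem [13] extends this to operators that also act on other systems, so the inequality can be applied to one tensor after another. The lower bound comes from slightly biased product operators. ∎

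Theorem 1 shows that optimizing over all subspaces changes the exponent of Eq. (3) by only $e^{-\Theta(D)}$.

*The 2D case.*— Let $c_2=1/2$, and let $c_d=\frac{1-2/d}{\ln(d-1)}$ for $d\ge3$. This is the log-Sobolev constant of the uniform distribution on $d$ points [14].

**Theorem 2.** *For PEPS test states and all $D,d\ge2$, one has $\gamma_{\rm PEPS}\le2/(D^2+2)$. For fixed $d$ and $D\to\infty$,*

$$\gamma_{\rm PEPS}=\frac{c_d}{D^4}\,\bigl(1+O(D^{-2})\bigr). \tag{5}$$

*Outline of proof.* The first bound follows as in 1D. For Eq. (5), proved in Sec. SIII, we express the second moment through a random subset of the lattice. Its connected components are dominated by the blocks of a random partition. Single-site blocks produce the constant $c_d$. Larger blocks are handled by the Ricard–Xu inequality [15], and a contour estimate shows that their total cost is $O(D^{-2})$. ∎

Theorem 2 also replaces the 2D bound of Ref. [1], which cannot hold as printed. For $L\to\infty$ that bound reads $2d^{-k}-b^ke^{O(\sqrt k)}$, with $b=\frac{2D^4d-2}{D^4d^3-d}\left(\frac{1+D}{2D}\right)^2$. If $D\ge3$, then $b\le\frac89d^{-2}$, so the bound exceeds $1-\tau^2=2d^{-k}-d^{-2k}$ at large $k$. But perfect training has average risk at most $1-\tau^2$ on every training set (Lemma 1).

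*Explicit training sets.*— The lower bounds on the exponents in both theorems are realized by computational basis states, which are TN states of any bond dimension. In 1D, the omitted strings are those whose restriction to a long block lies in a Hamming sphere, padded so that its size is a power of $d$.

**Corollary 1.** *Fix $D,d\ge2$ and $C>0$, and use MPS test states. There are infinitely many $k$ such that, for all large $n$, perfect training on some set of $t_k$ computational basis states gives*

$$\mathbb E_MR_M(P_{\mathcal S})\le2d^{-k}-C\,d^{-k}A^k .$$

Thus Eq. (3) is not a lower bound for every training set, even if its second term is multiplied by a constant. The corollary makes no claim about averages over a prescribed distribution of training sets.

*Discussion.*— The possible gain from designing the training set is governed by an exponent of order $D^{-1}$ for MPSs and $D^{-4}$ for PEPSs. Optimality here refers to the exponent, which controls the limits $\tau\to0$ and $\tau\to1$. We do not claim that Eq. (2) is attained at each fixed $\tau$. The exact exponents at fixed $D$ remain open, as do the corresponding questions for nonunitary hypotheses and for training states entangled with a reference system.

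## References

[1] J.-C. Wu, Q. Ye, D.-L. Deng and L.-W. Yu, arXiv:2412.05674.

[2] E. Stoudenmire and D. J. Schwab, Adv. Neural Inf. Process. Syst. 29, 4799 (2016).

[3] D. H. Wolpert, Neural Comput. 8, 1341 (1996).

[4] K. Poland, K. Beer and T. J. Osborne, arXiv:2003.14103.

[5] K. Sharma et al., Phys. Rev. Lett. 128, 070501 (2022).

[6] M. C. Caro et al., Nat. Commun. 14, 3751 (2023).

[7] J. Favre, A. Angrisani and Z. Holmes, arXiv:2610.03690.

[8] G. Lami, J. De Nardis and X. Turkeshi, arXiv:2409.13023.

[9] R. Ahlswede and P. Gács, Ann. Probab. 4, 925 (1976).

[10] R. O'Donnell, *Analysis of Boolean Functions* (Cambridge, 2014).

[11] A. Montanaro, J. Math. Phys. 53, 122206 (2012); C. King, Commun. Math. Phys. 328, 285 (2014).

[12] Y. Dong, L. Gao, F. Ou, P. Yao and H. Zhou, arXiv:2606.17729; K. Fang, arXiv:2610.00187.

[13] H. Epstein, Commun. Math. Phys. 31, 317 (1973); E. A. Carlen and E. H. Lieb, Lett. Math. Phys. 83, 107 (2008).

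[14] P. Diaconis and L. Saloff-Coste, Ann. Appl. Probab. 6, 695 (1996).

[15] É. Ricard and Q. Xu, Ann. Probab. 44, 867 (2016).

[16] A. Nahum, S. Vijay and J. Haah, Phys. Rev. X 8, 021014 (2018).

[17] J. Haferkamp, C. Bertoni, I. Roth and J. Eisert, PRX Quantum 2, 040308 (2021).

[18] Z. Liu, Q. Ye, L.-W. Yu, L.-M. Duan and D.-L. Deng, arXiv:2303.17452.

[19] D. Malz and R. Trivedi, arXiv:2402.07975.

[20] P. Wolff, Studia Math. 180, 219 (2007).

[21] R. Bhatia and F. Kittaneh, Math. Ann. 287, 719 (1990).

---

# Supplemental Materials

We write $\overline{\rm tr}$ for the trace divided by the dimension, and $\|X\|_q=(\overline{\rm tr}|X|^q)^{1/q}$. Throughout,

$$p=\frac2{2-\gamma},\qquad J=md,\qquad \rho=\frac{d-1}{J^2-1},\qquad \theta=\frac{1-\rho}{d},\qquad \beta=J\rho .$$

A projector of relative rank $\tau$ has $\|\Pi\|_p^2=\tau^{2-\gamma}$. Implied constants may depend on $d$, and in Sec. SI also on $D$. The quoted results (F1)–(F6) are stated in Sec. SIV.

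## SI. From the risk function to hypercontractivity

### A. The risk function

Put $\hat Q(X)=\mathbb E|\langle\hat x|X|\hat x\rangle|^2$ and $Q(X)=\mathbb E|\langle x|X|x\rangle|^2$. On projectors these differ by at most $\mathbb E|1-\langle x|x\rangle^2|$, which is exponentially small in $L$ by (F1).

Invariance under single-site unitaries gives $\mathbb E|\hat x\rangle\langle\hat x|=I/N$. Hence, for a projector $\Pi$ of relative rank $\tau$,

$$1-\hat Q(\Pi)=2(1-\tau)-\hat Q(I-\Pi). \tag{S1}$$

**Lemma 1.** *Every learner has $\mathbb E_MR_M\ge1-\max_{\Pi'}\hat Q(\Pi')-1/N$, where $\Pi'$ ranges over projectors of rank $t$. If $\Pi$ projects onto the span of the training inputs, perfect training gives $\mathbb E_MR_M\le1-\hat Q(\Pi)\le1-\tau^2$.*

*Proof.* The case $t=N$ is trivial. Otherwise, given the data, $M=M_0(\Pi+Y)$ with $M_0$ a fixed unitary and $Y$ a Haar unitary on the range of $\Pi^\perp=I-\Pi$, as in Refs. [4,5]. With $W=M_0^\dagger P_{\mathcal S}$,

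$$\mathbb E_Y|\langle\hat x|M^\dagger P_{\mathcal S}|\hat x\rangle|^2=|\langle\hat x|\Pi W|\hat x\rangle|^2+\frac{\|\Pi^\perp\hat x\|^2\,\|\Pi^\perp W\hat x\|^2}{N-t}.$$

The last term has mean between $0$ and $1/N$. The first is at most $\langle\hat x|\Pi|\hat x\rangle\langle\hat x|W^\dagger\Pi W|\hat x\rangle$, whose mean is at most $[\hat Q(\Pi)\hat Q(W^\dagger\Pi W)]^{1/2}$.

Under perfect training $\Pi W$ equals $\Pi$ up to a phase, so the first term has mean $\hat Q(\Pi)$. Finally, $\hat Q(\Pi)\ge\tau^2$ by Jensen's inequality. ∎

### B. The second moment

We use the operator-spreading picture familiar from random circuits [16]. It is a change of basis of the spin models of Refs. [17,18]. Percolation has also been applied to isometric TNs, for a different purpose, in Ref. [19].

Orient the bonds as arrows $v\to v+e_j$. The isometry $V_v$ maps the bonds leaving $v$ into the qudit at $v$ and the bonds entering $v$. Observables therefore travel along the arrows.

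The *open network* lives on the box $\Lambda=\{1,\dots,L\}^\nu\subset\mathbb Z^\nu$. Bonds leaving $\Lambda$ are prepared in the maximally mixed state, and bonds entering $\Lambda$ are traced out. This produces a random density matrix $\varrho$, and we put $Q_L(X)=\mathbb E|{\rm tr}\,\varrho X|^2$.

Now let each site independently *open* a subset of its outgoing arrows. The empty subset has probability $\rho/\theta$, and each subset of size $j\ge1$ has probability

$$\frac1\theta\,\frac{d(D^2-1)^j}{J^2-1}. \tag{S2}$$

These probabilities sum to one. Let $\mathcal C(U)$ be the set of sites reachable from $U$ along open arrows, including $U$ itself. Let $X_U$ be the part of the Weyl (generalized Pauli) expansion of $X$ with support exactly $U$.

**Lemma 2.** *One has $Q_L(X)=\sum_U\lambda_U\|X_U\|_2^2$ and $Q(X)=\sum_U\tilde\lambda_U\|X_U\|_2^2$, where*

$$\lambda_U=\mathbb E\bigl[\theta^{|\mathcal C(U)|}\,\mathbf 1_{\mathcal C(U)\subseteq\Lambda}\bigr],\qquad 0\le\tilde\lambda_U-\mathbb E\,\theta^{|\mathcal C(U)|}\le{\rm Var}\langle x|x\rangle .$$

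*The first expectation is taken on $\mathbb Z^\nu$ and the second on the torus.*

*Proof.* Insert the Weyl basis on every bond. Each site contributes a factor $\overline{\rm tr}(O'^\dagger V^\dagger OV)$, where $O$ acts on its qudit and incoming bonds, and $O'$ on its outgoing bonds. For $O=I$ this factor is $\delta_{O',I}$.

For $O\ne I$, apply Schur orthogonality to the adjoint representation of $U(J)$. The factors have mean zero and are uncorrelated for distinct pairs $(O,O')$. Their mean square is $\rho$ if $O'=I$, and $d/(J^2-1)$ otherwise.

Distinct labelings of the network are therefore uncorrelated. Call a site active if $O\neq I$ there. Summing over labels, an active site has weight $\theta$ times the probability of opening exactly its nontrivially labeled outgoing arrows. If $\Gamma(\mathcal C)$ denotes the heads of open arrows with tails in $\mathcal C$, we obtain

$$\tilde\lambda_U=\mathbb E\sum_{\mathcal C:\ \mathcal C=U\cup\Gamma(\mathcal C)}\theta^{|\mathcal C|}.$$

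The open network has no cycles, so there $\mathcal C(U)$ is the only solution. Its dangling bonds must carry the identity, which gives $\lambda_U$.

On the torus, let $\mathcal C\neq\mathcal C(U)$ be another solution. Each site of $\mathcal C\setminus\mathcal C(U)$ is the head of an open arrow from that same set. The set $\mathcal C'$ reachable from $\mathcal C\setminus\mathcal C(U)$ thus satisfies $\mathcal C'=\Gamma(\mathcal C')\ne\emptyset$ and $\mathcal C=\mathcal C(U)\cup\mathcal C'$. So $\mathcal C\mapsto\mathcal C'$ is injective and does not decrease the weight. The other solutions contribute at most $\tilde\lambda_\emptyset-1={\rm Var}\langle x|x\rangle$. ∎

### C. Characterization of the exponents

Consider the hypercontractive inequality

$$Q_L(X)\le\|X\|_p^2\qquad\text{for all }L\ge1\text{ and all }X\ge0. \tag{S3}$$

**Lemma 3.** *(a) If (S3) holds, then Eq. (2) holds with error $O(1/L)$.*

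*(b) Suppose that (S3) fails, and let $C>0$. For infinitely many $k$, on all sufficiently large lattices, perfect training on some set of size $t_k$ has average risk at most $2d^{-k}-Cd^{-(2-\gamma)k}$. If the violating operator is diagonal, computational basis states suffice.*

*Proof.* (a) Cut the torus along a uniformly random seam in each direction, which yields a translate of the open network. A given set $\mathcal C$ contains the tail of a cut arrow with probability at most $\nu|\mathcal C|/L$. Since $\theta\le1/2$, we have $\nu|\mathcal C|\theta^{|\mathcal C|}\le1$. Lemma 2 then gives

$$\tilde\lambda_U\le\mathbb E_{\rm cut}\lambda_U+1/L+{\rm Var}\langle x|x\rangle .$$

For a projector, $\sum_U\|\Pi_U\|_2^2\le1$. Hence $\hat Q(\Pi)\le(\overline{\rm tr}\,\Pi)^{2-\gamma}+O(1/L)$. Lemma 1 and Eq. (S1) finish the argument.

(b) We use the classical tensor-power argument [9]. Let $Q_L(X)>\|X\|_p^2$, and let $Q^{(\ell)}$ be the quadratic form of $\ell$ independent open networks. The spectral decomposition $X^{\otimes\ell}=\sum_j\xi_j\Pi_j$ has ${\rm poly}(\ell)$ terms. By the triangle inequality for $\sqrt{Q^{(\ell)}}$, some $j$ satisfies

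$$\xi_j^2Q^{(\ell)}(\Pi_j)\ge Q_L(X)^\ell/{\rm poly}(\ell).$$

Also $\xi_j^2\|\Pi_j\|_p^2\le\|X\|_p^{2\ell}$. Hence $Q^{(\ell)}(\Pi_j)/\|\Pi_j\|_p^2\to\infty$.

Add eigenvectors to $\Pi_j$ until its rank is a power of $d$. This multiplies the rank by less than $d$ and does not decrease $Q^{(\ell)}$. We obtain a projector $\Pi$ of relative rank $d^{-k}$ with $Q^{(\ell)}(\Pi)\,d^{(2-\gamma)k}\to\infty$. Since $Q^{(\ell)}(\Pi)\le1$, also $k\to\infty$.

Place the $\ell$ boxes disjointly in a large torus. Restricting the expectation in Lemma 2 to clusters that stay in their boxes gives $Q(\Pi\otimes I)\ge Q^{(\ell)}(\Pi)$. Train on a basis of the kernel of $\Pi\otimes I$, and apply Lemma 1 and Eq. (S1). ∎

The NFL exponents are therefore exactly the $\gamma$ that satisfy (S3). This condition is closed and is preserved when $\gamma$ increases. It fails for small $\gamma$ by Secs. SII C and SIII A, so a smallest exponent exists. Training on the range of $\Pi\otimes I$ shows that the branch $\tau\le1/2$ of Eq. (2) has the same optimal exponent by itself.

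## SII. The optimal exponent for 1D tensor networks

### A. Reduction to one isometry

**Lemma 4.** *Let $X\ge0$ act on $\mathcal H\otimes\mathcal R$, and put $\tilde X=(\overline{\rm tr}_{\mathcal R}X^p)^{1/p}$. Then $\|\tilde X\|_p=\|X\|_p$, and every linear map $V$ into $\mathcal H$ satisfies*

$$\|(V^\dagger\otimes I)X(V\otimes I)\|_p\le\|V^\dagger\tilde XV\|_p .$$

*Proof.* The $p$-th power of the left side is a concave function of $X^p$ by (F2). It is invariant under conjugation by unitaries on $\mathcal R$. Averaging over these unitaries replaces $X^p$ by $\tilde X^p\otimes I$. ∎

**Lemma 5.** *Let $V:\mathbb C^m\to\mathbb C^{J}$ be a Haar isometry, and put $\gamma_0=\log_d\frac{d(m+1)}{J+1}$. The inequality*

$$\mathbb E\|V^\dagger XV\|_p^2\le\|X\|_p^2\qquad\text{for all }X\ge0 \tag{S4}$$

*holds (a) for $\gamma=2/(m+2)$, and (b) for $\gamma=\gamma_0+e^{-m/6}$ when $m$ is sufficiently large in terms of $d$.*

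Inequality (S4) implies (S3) in either dimension. Start with $X$ tensored with the identity on the bonds entering $\Lambda$. Compress by the isometries $V_v$ in order of increasing coordinate sum. Each $V_v$ is independent of the current operator, so by Lemma 4 and (S4) the mean of $\|\cdot\|_p^2$ never increases. The final operator $X_{\rm f}$ acts on the bonds leaving $\Lambda$, and ${\rm tr}\,\varrho X=\overline{\rm tr}X_{\rm f}\le\|X_{\rm f}\|_p$.

Lemma 5 thus gives both upper bounds of Theorem 1, with $m=D$, and the first bound of Theorem 2, with $m=D^2$.

### B. Proof of Lemma 5

Let $\sigma=X^p/{\rm tr}X^p$ have eigenvalues $\sigma_1\ge\sigma_2\ge\cdots$ and eigenvectors $\psi_i$. Put $P=VV^\dagger$ and

$$g_q=d\,{\rm tr}(P\sigma^{1/q}P)^q\in[0,d]\qquad(q\ge1).$$

Then (S4) reads $\mathbb E\,g_p^{2-\gamma}\le1$.

Hölder's inequality for Schatten norms, applied to $(P\sigma^{\alpha/2})(\sigma^{\alpha'/2}P)$, shows that $\alpha\mapsto\alpha\ln g_{1/\alpha}$ is convex. Equivalently, $q\mapsto\ln g_q$ is convex. Let $\gamma\le s\le1$, so that $1\le p\le1+s$. Since $(2-\gamma)(p-1)=\gamma$, convexity gives

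$$g_p^{2-\gamma}\le(g_1^2)^{1-\gamma/s}\,(g_1^{1-s}g_{1+s})^{\gamma/s}.$$

By Hölder's inequality for expectations,

$$\mathbb E\,g_p^{2-\gamma}\le(\mathbb E\,g_1^2)^{1-\gamma/s}\,\bigl(\mathbb E\,g_1^{1-s}g_{1+s}\bigr)^{\gamma/s}. \tag{S5}$$

The Haar second moment is $\mathbb E\,P\otimes P=d^{-2}[(1-\rho)I+\beta\,{\rm SWAP}]$. It yields $\mathbb E g_1^2=1+\beta\Delta$ and $\mathbb E g_2=1-m\beta h$, where

$$\Delta={\rm tr}\,\sigma^2-\frac1J=\frac1{2J}\sum_{i,j}(\sigma_i-\sigma_j)^2,\qquad h=1-\frac{({\rm tr}\sqrt\sigma)^2}{J}=\frac1{2J}\sum_{i,j}(\sqrt{\sigma_i}-\sqrt{\sigma_j})^2 .$$

For $i\ne j$ we have $(\sqrt{\sigma_i}+\sqrt{\sigma_j})^2\le\min(2,4\sigma_1)$, so $\Delta\le\min(2,4\sigma_1)\,h$. At $s=1$, the right side of (S5) is at most $\exp\{\beta[(1-\gamma)\Delta-\gamma mh]\}$. Hence the desired inequality holds whenever

$$(1-\gamma)\min(2,4\sigma_1)\le\gamma m. \tag{S6}$$

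This proves (a).

For (b), note that $\gamma\ln d\sim\beta\sim(1-1/d)/m$. We fix a small $\delta>0$ depending only on $d$, and then take $m$ large. Implied constants do not depend on $\delta$, and all estimates are uniform in $X$.

**Case 1: $\sigma_1\le\delta$.** Condition (S6) holds for large $m$, provided $4\delta<(1-1/d)/\ln d$.

**Case 2: $\delta\le\sigma_1\le1-\delta$.** Fix $s\in(0,1]$ with $\frac{1-d^{-s}}{s\ln d}\ge1-\delta/4$. Put $q=1+s$ and $\kappa=\sigma_1+\sigma_2$.

By (F2) and unitary invariance, $\mathbb Eg_q$ does not decrease if $\sigma_3,\dots,\sigma_J$ are replaced by their mean. After this replacement,

$$\sigma^{1/q}\le\sum_{i=1,2}\sigma_i^{1/q}|\psi_i\rangle\langle\psi_i|+\xi I,\qquad \xi^q=\frac{1-\kappa}{J-2}.$$

In mean square, $\langle\psi_i|P|\psi_j\rangle\to\delta_{ij}/d$. The compression of the right side thus has two eigenvalues $\sigma_i^{1/q}/d+o(1)$, in probability, and $m-2$ eigenvalues equal to $\xi$. Therefore

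$$\mathbb E g_q\le\kappa d^{-s}+1-\kappa+o(1).$$

The same bound holds for $\mathbb Eg_1^{1-s}g_q$, since $g_1\to1$ in mean square and $g_q\le d$. Now (S5) gives

$$\ln\mathbb E g_p^{2-\gamma}\le\beta\bigl[{\rm tr}\,\sigma^2-\kappa(1-\delta/4)+o(1)\bigr].$$

This is negative for large $m$, because $\kappa-{\rm tr}\,\sigma^2\ge\sigma_1(1-\sigma_1)\ge\delta/2$.

**Case 3: $\sigma_1\ge1-\delta$.** Rescale so that $X=|\psi\rangle\langle\psi|\oplus X'$ with $\psi=\psi_1$. Put $\epsilon={\rm tr}X'^p$ and $\epsilon'={\rm tr}X'$. Then $\epsilon\le2\delta$, and for large $m$,

$$\epsilon\le\epsilon'\le J^{1-1/p}\epsilon^{1/p}\le3\delta .$$

With $G={\rm tr}(PXP)^p$, we must show that $\mathbb E(dG)^{2-\gamma}\le(1+\epsilon)^{2-\gamma}$.

Write $P\psi=y\psi+\sqrt{y(1-y)}\,w$, where $w\perp\psi$ is a unit vector. The variable $y$ has the law ${\rm Beta}(m,J-m)$, so $\mathbb E(dy)=1$ and $\mathbb E(dy)^2=d^{\gamma_0}$. Let $P'=P-P|\psi\rangle\langle\psi|P/y$. Given $y$, the vector $w$ and the rank-$(m-1)$ projector $P'$ are each Haar distributed on $\psi^\perp$.

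Let $\mu\in[y,1]$ be the top eigenvalue of $PXP$. Cauchy interlacing and Jensen's inequality give

$$G\le\mu^p+{\rm tr}(P'X'P')^p\le y^p+Z,\qquad Z=p(\mu-y)+{\rm tr}\,P'X'^p .$$

The number $\mu$ is also the top eigenvalue of $X^{1/2}PX^{1/2}$. Relative to $\psi\oplus\psi^\perp$, this matrix has corner entry $y$, off-diagonal vector $\sqrt{y(1-y)}X'^{1/2}w$, and lower block at most $\epsilon'I$. On the event $\mathcal G=\{|y-1/d|\le\delta\}$ it follows that

$$\mu-y\le\frac{y(1-y)}{y-\epsilon'}\langle w|X'|w\rangle\le(1+O(\delta))(1-1/d)\langle w|X'|w\rangle .$$

For a unit vector $u\perp\psi$, the conditional moments given $y$ satisfy

$$d\,\mathbb E\langle u|P'|u\rangle=1-\frac{d-1}{J-1},\quad \mathbb E\langle u|P'|u\rangle^2\le\frac1{d^2},\quad \mathbb E|\langle u|w\rangle|^2=\frac1{J-1},\quad \mathbb E|\langle u|w\rangle|^4\le\frac2{(J-1)^2}.$$

Expand in the eigenbasis of $X'$, using Minkowski's inequality for the second moment. Since $\frac{d-1}{J-1}\sim\beta$, on $\mathcal G$ we get

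$$\mathbb E[dZ\mid y]\le\epsilon+\beta(\epsilon'-\epsilon)+O(\delta\beta\epsilon'),\qquad \mathbb E[(dZ)^2\mid y]\le\epsilon^2+O(\delta\beta\epsilon'). \tag{S7}$$

The inequality $(1+z)^{2-\gamma}\le1+(2-\gamma)z+z^2$ for $z\geq0$ gives

$$(dG)^{2-\gamma}\le d^{-\gamma}(dy)^2+(2-\gamma)\,d^{\,p-1-\gamma}(dy)^{2-p}(dZ)+y^{2-2p}(dZ)^2 .$$

Here $d^{\,p-1-\gamma}=1-\beta/2+o(\beta)$ and $\mathbb E(dy)^{2-p}\le1$. On $\mathcal G$ we also have $y^{2-2p}=1+O(\beta)$.

Outside $\mathcal G$ we use $\mu\le y+\epsilon'$, which gives $(dG)^{2-\gamma}\le d^{-\gamma}(dy)^2+O(\epsilon')$. That event has probability exponentially small in $m$. Together with (S7), this yields

$$\mathbb E(dG)^{2-\gamma}\le d^{\gamma_0-\gamma}+(2-\gamma)\bigl[\epsilon+\beta(\epsilon'-\tfrac32\epsilon)\bigr]+\epsilon^2+O(\delta\beta\epsilon').$$

On the other hand, $(1+\epsilon)^{2-\gamma}=1+(2-\gamma)\epsilon+\epsilon^2+O(\gamma\epsilon^2)$. For small enough $\delta$ we conclude that

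$$\mathbb E(dG)^{2-\gamma}-(1+\epsilon)^{2-\gamma}\le d^{\gamma_0-\gamma}-1+(2-\gamma)\beta\sum_i\bigl(\tfrac54\xi_i-\tfrac32\xi_i^p\bigr),$$

where the $\xi_i$ are the eigenvalues of $X'$.

A summand is positive only if $\xi_i<(5/6)^{1/(p-1)}$. For large $m$ we have $p-1\le\gamma\le1/m$, so the last term is at most $O((5/6)^m)$. Since $\ln(6/5)>1/6$, this is smaller than $1-d^{\gamma_0-\gamma}\sim e^{-m/6}\ln d$. ∎

### C. The lower bound on the exponent

Take $X=X_1^{\otimes L}$ with $X_1={\rm diag}(1,\epsilon,0,\dots,0)$ and $0\le\epsilon<1$. Put $u=(1+\epsilon^2)/(1+\epsilon)^2$ and $\chi=du-1>0$. The weights in the proof of Lemma 2 give

$$Q_L(X)=\Bigl(\frac{1+\epsilon}{d}\Bigr)^{2L}(T^L)_{00},\qquad T=\begin{pmatrix}1+\chi\rho&\chi(\theta-\rho)\\(1+\chi)\rho&(1+\chi)(\theta-\rho)\end{pmatrix}.$$

The indices $0$ and $1$ record whether a bond carries a trivial or a nontrivial label. The matrix $T$ has positive entries, and it has the same trace and determinant as

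$$\begin{pmatrix}d\theta&\beta\sqrt u\\ \beta\sqrt u&d\theta u\end{pmatrix}.$$

Testing the latter on $(1,1)/\sqrt2$ shows that the top eigenvalue is at least $(d\theta+\beta)\sqrt u=d^{\gamma_0}\sqrt u$. Consequently,

$$\lim_{L\to\infty}Q_L(X)^{1/L}\ge d^{\gamma_0-2}(1+\epsilon),\qquad \|X_1\|_p^2\le d^{\gamma-2}(1+\epsilon^p)^2 .$$

So (S3), even for diagonal operators alone, forces $d^{\gamma-\gamma_0}\ge(1+\epsilon)/(1+\epsilon^p)^2$.

The choice $\epsilon=0$ gives $\gamma\ge\gamma_0$, and hence $p-1\ge\gamma_0/2$. Now take $\epsilon=64^{-1/\gamma_0}$, for which $\epsilon^p\le\epsilon/8$. Then

$$(\gamma-\gamma_0)\ln d\ge\epsilon-\epsilon^2/2-\epsilon/4\ge\epsilon/2 .$$

This completes the proof of Theorem 1. Corollary 1 is Lemma 3(b) at $\gamma=\gamma_0$. ∎

## SIII. The optimal exponent for 2D tensor networks

### A. The lower bound on the exponent

For a single site, $Q_1(X)=(\overline{\rm tr}X)^2+\rho\,\|X-\overline{\rm tr}X\|_2^2$. By (F3), a diagonal operator violates (S3) unless $r(\gamma)\ge\rho$. Expanding the formula in (F3),

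$$r(\gamma)=\frac{d-1}{d^2}\,\frac{\gamma}{c_d}\,(1+O(\gamma)),\qquad \rho=\frac{d-1}{d^2}D^{-4}\,(1+O(D^{-4})). \tag{S8}$$

Since $\gamma_{\rm PEPS}\le2/(D^2+2)$, we get $\gamma_{\rm PEPS}\ge c_dD^{-4}(1-O(D^{-2}))$.

For the matching upper bound, assume from now on that $D$ is large and that $c_dD^{-4}\le\gamma\le2c_dD^{-4}$.

### B. An inequality for each partition

For a set $B$ of sites, put $r_B=r(\gamma)$ if $|B|=1$, and $r_B=(p-1)d^{-(1-\gamma)|B|}$ if $|B|\ge2$.

**Lemma 6.** *For every partition $\mathcal P$ of $\Lambda$ and every operator $X$,*

$$\sum_U\Bigl(\prod_{B\in\mathcal P:\,B\cap U\neq\emptyset}r_B\Bigr)\|X_U\|_2^2\le\|X\|_p^2 .$$

*Proof.* Suppose first that all blocks are single sites. Put $s=\sqrt{(d+1)r(\gamma)}\le1$. Give each site an independent state $\omega_v=s|\phi_v\rangle\langle\phi_v|+(1-s)I/d$, with $\phi_v$ Haar random. The left side equals $\mathbb E|{\rm tr}\,\omega X|^2$, where $\omega=\bigotimes_v\omega_v$.

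For $X\ge0$, Lemma 4 applied to the eigenvectors of $\omega_v$ gives $\|{\rm tr}_v(\omega_vX)\|_p\le{\rm tr}\,\omega_v\tilde X$. The right side has mean square at most $\|\tilde X\|_p^2=\|X\|_p^2$, by (F3) applied to the eigenvalues of $\tilde X$. Iterating over the sites proves the claim for $X\ge0$. For general $X$, use $|{\rm tr}\,\omega X|^2\le{\rm tr}(\omega|X|)\,{\rm tr}(\omega|X^\dagger|)$ and Cauchy–Schwarz.

Now add the larger blocks one at a time. Let $\mathcal Q$ be the form on the sites already treated, and let the new block $B$ have dimension $b=d^{|B|}$. Write $X=I_B\otimes X_0+Z$ with ${\rm tr}_BZ=0$, and view $Z=(Z_{jk})$ as a $b\times b$ block matrix. The new form is

$$\mathcal Q(X_0)+\frac{r_B}{b}\sum_{j,k}\mathcal Q(Z_{jk})\le\|X_0\|_p^2+r_B\,b^{1-\gamma}\|Z\|_p^2,$$

by induction and (F5). Since $r_Bb^{1-\gamma}=p-1$, (F4) bounds this by $\|X\|_p^2$. ∎

### C. The polyominoes

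Let $K\subseteq\Lambda$ contain each site with probability $\theta$, independently of the other sites and of the arrows. Put $\Omega=\{v:\mathcal C(\{v\})\subseteq K\}$. Lemma 2 says that $\lambda_U=\Pr(U\subseteq\Omega)$. A site lies in $\Omega$ exactly when it lies in $K$ and all its open arrows end in $\Omega$.

Here a *polyomino* is a nonempty subset of $\Lambda$ that is connected when diagonal neighbors count as adjacent. Components of $\Omega$ are taken in the same sense. Let $\partial B$ be the set of lattice edges with exactly one end in $B$. A *pinhole* of $B$ is a site outside $B$ whose four nearest neighbors lie in $B$. Let $j(B)$ be the number of pinholes.

If $B$ is a component of $\Omega$, then $B\subseteq K$, the $|\partial B|/2$ arrows leaving $B$ are closed, and no pinhole of $B$ lies in $K$. By (S2), a given arrow is closed with probability $\frac{D^2d-1}{D^4d-1}\le D^{-2}$. Both arrows at a site are closed with probability $\rho/\theta\le D^{-4}$. These conditions therefore have probability at most

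$$z_B=\begin{cases}\rho,&|B|=1,\\ \theta^{|B|}D^{-|\partial B|}(1-\theta)^{j(B)},&|B|\ge2.\end{cases}$$

For distinct components the conditions involve disjoint sets of sites, so they are independent. Hence

$$\lambda_U\le\sum_{\mathcal F}\prod_{B\in\mathcal F}z_B, \tag{S9}$$

where $\mathcal F$ ranges over families of disjoint polyominoes that each meet $U$ and together cover $U$.

**Lemma 7.** *For $|B|\ge2$ put $\epsilon_B=2z_B/r_B$. Uniformly in $L$ and in the allowed $\gamma$,*

$$\eta:=\max_v\sum_{B\ni v,\ |B|\ge2}|B|\,\epsilon_B=O(D^{-2}).$$

*Proof.* Put $a=(1-\rho)d^{-\gamma}$. The *holes* of $B$ are the finite nearest-neighbor components of $\mathbb Z^2\setminus B$. Let $\bar B$ be $B$ with its holes filled. Give a hole $H$ the weight $w_H=(1-\theta)D^{-4}$ if $|H|=1$, and $w_H=D^{-|\partial H|}$ otherwise. Since $\partial B$ is the disjoint union of $\partial\bar B$ and the sets $\partial H$,

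$$\epsilon_B=\frac{2}{p-1}\,D^{-|\partial\bar B|}\,a^{|B|}\prod_Hw_H .$$

By (F6), the total weight of the possible holes with a prescribed lexicographically first site is at most $\zeta=(1-1/d)D^{-4}+O(D^{-6})$. Using $\gamma\ge c_dD^{-4}$,

$$a+\zeta\le1-\bigl[c_d\ln d-(1-1/d)^2\bigr]D^{-4}+O(D^{-6}).$$

The bracket is positive. For $d=2$ this says $\frac12\ln2>\frac14$. For $d\ge3$, the bounds $\ln d-\ln(d-1)>1/d$ and $\ln(d-1)\le d-2$ give

$$c_d\ln d>\frac{d-2}{d}\Bigl(1+\frac1{d(d-2)}\Bigr)=(1-1/d)^2 .$$

Thus $a+\zeta\le1$ for large $D$.

Fix $\bar B$ and scan it in lexicographic order. The first unassigned site is either put in $B$, with weight $a$, or made the first site of a new hole, with total weight at most $\zeta$. Induction on the number of unassigned sites shows that the sum of $a^{|B|}\prod_Hw_H$ over all $B$ with this filling is at most one. Therefore, by (F6) and $p-1\ge\gamma/2$,

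$$\eta\le\frac2{p-1}\max_v\sum_{\bar B\ni v,\ |\bar B|\ge2}|\bar B|\,D^{-|\partial\bar B|}=O(D^4)\cdot O(D^{-6}).\qquad∎$$

### D. Domination by a random partition

Take $D$ large enough that $\eta\le1/2$. *Propose* each polyomino with $|B|\ge2$ independently, with probability $\epsilon_B$. Keep a proposed $B$ if it meets no other proposed polyomino of size at least $|B|$. The kept polyominoes are disjoint. Together with the remaining single sites they form a random partition $\mathcal P$.

For any polyomino $B$, the proposal probabilities of its competitors satisfy

$$\sum_{\substack{B'\cap B\ne\emptyset\\|B'|\ge\max(2,|B|)}}\epsilon_{B'}\le\sum_{v\in B}\ \sum_{B'\ni v,\ |B'|\ge2}\frac{|B'|}{|B|}\,\epsilon_{B'}\le\eta .$$

A disjoint family $\mathcal F$ is contained in $\mathcal P$ if its members of size at least two are proposed and no competitor of any member is proposed. Hence

$$\Pr(\mathcal F\subseteq\mathcal P)\ge(1-\eta)^{|\mathcal F|}\prod_{B\in\mathcal F,\ |B|\ge2}\epsilon_B .$$

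By (S8) and Lemma 7, we can choose $\gamma=c_dD^{-4}(1+CD^{-2})$, with $C$ depending only on $d$, so that $(1-\eta)r(\gamma)\ge\rho$. For $|B|\ge2$ we have $(1-\eta)\epsilon_Br_B\ge z_B$. Consequently,

$$\prod_{B\in\mathcal F}z_B\le\Pr(\mathcal F\subseteq\mathcal P)\prod_{B\in\mathcal F}r_B .$$

For a family in (S9), the event $\mathcal F\subseteq\mathcal P$ means that $\mathcal F$ is exactly the set of blocks meeting $U$. These events are mutually exclusive, so

$$\lambda_U\le\mathbb E_{\mathcal P}\prod_{B\in\mathcal P:\,B\cap U\ne\emptyset}r_B .$$

Multiply by $\|X_U\|_2^2$, sum over $U$, and apply Lemma 6. This proves (S3) for the chosen $\gamma$, and Lemma 3 completes the proof of Theorem 2. ∎

## SIV. Review of the quoted results

**(F1) Norm concentration** (Ref. [17] in 1D; proof of Theorem 1 in Ref. [18] in 2D). For $D,d\ge2$, one has $\mathbb E\langle x|x\rangle=1$, and ${\rm Var}\langle x|x\rangle$ is exponentially small in $L$.

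**(F2) Epstein's theorem** [13]. For $q\ge1$ and any matrix $V$, the function $\sigma\mapsto{\rm tr}(V^\dagger\sigma^{1/q}V)^q$ is concave on positive semidefinite matrices.

**(F3) Hypercontractivity on $d$ points** (Bonami for $d=2$; Latała–Oleszkiewicz and Wolff in general; see Ref. [20] and Ref. [10], Theorem 10.18). Let $0\le r\le1$. The inequality $(\mathbb Ef)^2+r\,{\rm Var}f\le(\mathbb Ef^p)^{2/p}$ holds for all $f\ge0$ on the uniform $d$-point space if and only if $r\le r(\gamma)$. Here $r(\gamma)=p-1$ for $d=2$, and

$$r(\gamma)=\frac{\sinh[\frac\gamma2\ln(d-1)]}{\sinh[(1-\frac\gamma2)\ln(d-1)]}\qquad(d\ge3).$$

**(F4) The Ricard–Xu inequality** [15]. For $1<p\le2$, a trace-preserving conditional expectation $\mathcal E$ and any matrix $X$,

$$\|\mathcal EX\|_p^2+(p-1)\|X-\mathcal EX\|_p^2\le\|X\|_p^2 .$$

**(F5) The Bhatia–Kittaneh inequality** [21]. For $1\le p\le2$ and a $b\times b$ block matrix $Z=(Z_{jk})$, our normalized norms satisfy $\sum_{j,k}\|Z_{jk}\|_p^2\le b^{2/p}\|Z\|_p^2$.

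**(F6) Peierls counting** (standard planar duality). For a polyomino $B$, the boundaries of $\bar B$ and of each hole are connected as sets of dual edges. At most $C_0^\ell$ finite sets contain a given site and have a connected dual boundary of length $\ell$, where $C_0$ is an absolute constant. Each such set has at most $\ell^2$ sites. One has $\ell=4$ for a single site and $\ell\ge6$ otherwise.
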